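# A one-third law for the entanglement of fermionic Gaussian states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entanglement between a random set of qubits and its complement in a pure fermionic Gaussian state. Each qubit is selected independently with probability $f$, and the fermions are represented by any ternary-tree encoding, such as the Jordan–Wigner or Bravyi–Kitaev encoding. For $f>1/3$, we prove that the average entropy of every such state is below its maximum by an extensive amount. For $f\le 1/3$, we prove that it is maximal to leading order exactly when the state has no extensive family of disjoint few-qubit correlations. Maximal entanglement therefore ends either at $f=0$ or at $f=1/3$, whereas for generic states it ends at $f=1/2$. For Haar-random Gaussian states without particle number constraint, in the Jordan–Wigner encoding and for $f<1/3$, we also obtain the limiting average capacity of entanglement. It is finite and diverges as $f$ approaches $1/3$.

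*Keywords:* quantum entanglement, entanglement capacity, fermionic Gaussian states, Page curve, fermion-to-qubit encodings, Lee–Yang theorem

## 1. Introduction

A Haar-random state of $N$ qubits has maximal entropy density on subsystems of every fraction up to one half [1]. Random fermionic Gaussian states behave differently. Their entropy falls short of the maximum by an extensive amount at every positive fraction [2, 3], and their entanglement capacity is extensive [4]. Huang and Wei [5] computed the average capacity exactly, with and without particle number constraint. Both features have been proposed as signatures of integrability [4].

These results concern subsystems of fermionic modes. They describe the qubits of a spin chain or a matchgate circuit when the encoding is that of Jordan and Wigner and the subsystem is an interval. Already for two intervals, the qubit and fermionic reduced states differ [6, 7]. A change of encoding can also alter the entanglement spectrum, as observed numerically in [8]. This raises the question of how much of the signature belongs to the state, and how much to the choice of cut and encoding.

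We answer this question at the level of the volume law for random cuts and all ternary-tree encodings. The two main results concern individual states and involve no ensemble. No Gaussian state stays maximally entangled beyond the fraction $1/3$, and every Gaussian state without extensive few-qubit correlations reaches this fraction. In particular, typical eigenstates of the XX chain have an entanglement transition exactly at $1/3$. Below the transition, we show that the extensive capacity of [4, 5] is replaced by an explicit constant for the unconstrained Haar ensemble in the Jordan–Wigner encoding.

The proofs draw on Kitaev's representation of a qubit by four Majorana operators [9]. Above $1/3$, we construct an operator version of the Kesten–Stigum estimator [10]. Self-avoiding walks were used for its classical version in [11, 12], and we handle them by colour coding [13]. Up to $1/3$, we prove a Lee–Yang theorem for the average purity by Asano contraction [14]. The capacity calculation parallels the cycle expansion of spin glasses [15]. For Haar-random Gaussian states, the distribution of Pauli expectations was found in [16], and log-normal measurement probabilities were found in [17].

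Section 2 formulates the problem and states propositions 1–3. Their proofs occupy section 3. The standard results that we use are collected in the appendix.

## 2. Problem formulation and main results

### 2.1. Problem formulation

**– Gaussian states on qubits**

Consider a tree whose $N$ vertices, called *cells*, are the qubits. Each cell has four *legs*, labelled $0,1,2,3$, and each edge of the tree joins two legs. This leaves $2N+2$ free legs. To a pair of legs of a cell we assign a Pauli matrix by
$$\sigma_{01}=\sigma_{23}=X,\qquad \sigma_{02}=\sigma_{13}=Y,\qquad \sigma_{03}=\sigma_{12}=Z .$$
Fix two free legs $o$ and $o'$, and call the other $2N$ free legs *physical*. For a free leg $p\ne o$, let $\gamma_p$ be the tensor product of the matrices $\sigma_{ab}$ along the path from $o$ to $p$, where $a$ and $b$ are the legs by which the path enters and leaves a cell.

These strings anticommute. The $2N$ physical ones represent the Majorana operators, and $\gamma_{o'}$ is the fermion parity up to sign. We call this a *tree encoding*. The class contains the Jordan–Wigner, parity, Bravyi–Kitaev and balanced ternary encodings [18, 19]. The Jordan–Wigner encoding joins leg 3 of each cell to leg 0 of the next, with $o$ and $o'$ at the two ends.

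A pure Gaussian state $\psi$ is a state obeying Wick's theorem whose covariance matrix
$$\Gamma_{pq}=\tfrac{i}{2}\langle[\gamma_p,\gamma_q]\rangle$$
is orthogonal. It has definite parity. We impose no condition on the particle number.

**– Entanglement of a random subsystem**

Let $\rho_A$ be the reduced state of a set $A$ of qubits. Its entropy deficit and its capacity are
$$\Delta(A)=|A|\ln 2+\operatorname{tr}\rho_A\ln\rho_A,\qquad \mathcal C(A)=\operatorname{tr}\rho_A\ln^2\rho_A-(\operatorname{tr}\rho_A\ln\rho_A)^2 .$$
The deficit is nonnegative and increases with $A$. We write $\mathbb E_f$ for the average over sets $A$ containing each qubit independently with probability $f$.

Let $\nu(k,\theta)$ be the largest number of non-identity Pauli strings $P$ with pairwise disjoint supports, each acting on at most $k$ qubits and satisfying $|\langle P\rangle|\ge\theta$.

### 2.2. Main results

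**Proposition 1.** *For every $f\in(1/3,1]$ there is $\delta(f)>0$ such that, for every $N$, every tree encoding and every pure Gaussian state,*
$$\mathbb E_f[\Delta]\ge\delta(f)N .$$

**Proposition 2.** *For any sequence of tree encodings and pure Gaussian states with $N\to\infty$, the following are equivalent.*

*(a) $\mathbb E_f[\Delta]=o(N)$ for some $f>0$.*

*(b) $\nu(k,\theta)=o(N)$ for all fixed $k$ and $\theta>0$.*

*(c) For all $f\le1/3$,*
$$\mathbb E_f[\Delta]\le\ln\mathbb E_f\big[2^{|A|}\operatorname{tr}\rho_A^2\big]=o(N).$$

*These conditions hold, in every tree encoding, whenever $\sum_{p,q}\Gamma_{pq}^4=o(N)$.*

Propositions 1 and 2 are proved in sections 3.2 and 3.3, respectively. Together they show that the set of $f\in[0,1]$ with $\liminf \mathbb E_f[\Delta]/N=0$ is either $\{0\}$ or $[0,1/3]$.

**Remark 1.** Adding a qubit changes $\Delta$ by at most $2\ln2$. Hence $\Delta/N$ concentrates around its mean, and the statements about $\Delta/N$ also hold for a uniformly chosen set of $fN+o(N)$ qubits when $N$ is large.

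**Corollary 1.** *Fix a tree encoding for each $N$, and draw $\psi$ from one of the following ensembles:*

1. *Haar-random Gaussian states without particle number constraint;*
2. *Haar-random Gaussian states with $N/2+o(N)$ particles;*
3. *the $2^N$ Fock eigenstates, with equal weights, of a quadratic Hamiltonian whose normal modes have amplitudes uniformly $O(N^{-1/2})$, such as the open XX chain.*

*Then $\mathbb E_f[\Delta]/N\to0$ in probability if and only if $f\le1/3$.*

For the first ensemble we can go beyond the leading order.

**Proposition 3.** *Let $\psi$ be a Haar-random Gaussian state without particle number constraint, in the Jordan–Wigner encoding. Fix $0<f<1/3$. As $N\to\infty$,*
$$\mathcal C(A)\longrightarrow\frac12\ln\frac{1-f}{(1+f)(1-3f)},\qquad \Delta(A)\longrightarrow\frac14\ln\frac{1-f}{(1+f)(1-3f)},$$
*in probability and in mean, jointly over $\psi$ and $A$.*

Proposition 3 is proved in section 3.4. For comparison, the capacity of $m$ fermionic modes is extensive, with $\mathbb E[\mathcal C]/m\to\pi^2/8-1$ at equal subsystem dimensions [4, 5].

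**Remark 2.** The value $1/3$ has a simple meaning when $\Gamma$ pairs the Majorana operators perfectly. The pairing then completes the tree to a 4-regular graph, and every cycle inside $A$ gives a stabilizer supported in $A$. The percolation threshold of the 4-regular tree is $1/3$. The propositions show that this threshold persists for arbitrary Gaussian states, where no such graph exists.

## 3. Computation of average entropy and capacity

We write $\tau$ for the normalized trace on the Hilbert space. The letter $C$ denotes constants that may depend on fixed parameters, but not on $N$, the tree or the state.

### 3.1. Four-Majorana representation and path sums

#### 3.1.1. Deficit of a subalgebra

Let $\mathfrak A$ be an algebra spanned by a group of Majorana monomials or Pauli strings. Put
$$R_{\mathfrak A}=\sum_P\langle P\rangle P,\qquad \Delta(\mathfrak A)=\tau(R_{\mathfrak A}\ln R_{\mathfrak A}),$$
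where $P$ runs over its Hermitian monomials up to sign. For the algebra of the qubits in $A$, this is $\Delta(A)$.

If $\mathfrak A\subset\mathfrak A'$, the difference of the deficits is the relative entropy of $R_{\mathfrak A'}$ with respect to $R_{\mathfrak A}$. Pinsker's inequality gives
$$\Delta(\mathfrak A')-\Delta(\mathfrak A)\ge\tfrac12\big(\tau|R_{\mathfrak A'}-R_{\mathfrak A}|\big)^2. \tag{1}$$
If $\mathfrak A'$ is obtained by adjoining one monomial $P\notin\mathfrak A$, then
$$\tfrac12|\langle PX\rangle|^2\le\Delta(\mathfrak A')-\Delta(\mathfrak A)\le\ln2\qquad (X\in\mathfrak A,\ \|X\|\le1). \tag{2}$$
The lower bound follows from (1) and $\tau(R_{\mathfrak A}PX)=0$. For the upper bound, conjugate $R_{\mathfrak A'}$ by a monomial that commutes with $\mathfrak A$ and anticommutes with $P$. This gives $2R_{\mathfrak A}-R_{\mathfrak A'}\ge0$, and the logarithm is operator monotone.

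Adjoining disjoint Pauli strings one at a time in (2) yields
$$\mathbb E_f[\Delta]\ge\tfrac12f^k\theta^2\,\nu(k,\theta).$$
Thus (a) implies (b) in proposition 2.

#### 3.1.2. The extended state

Attach a Majorana operator $c_a$ to each of the $4N$ legs, and write $[a]$ for the cell of $a$. Define a pure Gaussian state $\Psi$ as follows:

- the physical legs have covariance $\Gamma$;
- $ic_ac_b\Psi=\Psi$ for each tree edge $ab$, with a fixed orientation;
- $ic_oc_{o'}\Psi=\langle\gamma_{o'}\rangle\Psi$.

We call the bilinears in the last two items *dimers*. Let $\tilde\Gamma$ be the covariance of $\Psi$, and let $J=i\tilde\Gamma$. The matrix $J$ is Hermitian, unitary, antisymmetric and purely imaginary. The vectors $c_a\Psi$ have Gram matrix $1-J$, so
$$J\Omega=\Omega,\qquad \Omega=(c_a\Psi)_a . \tag{3}$$

A set $S$ of legs is *even* if it contains $0$, $2$ or $4$ legs of each cell. Let $c_S$ be its monomial. Let $P_S$ be the Pauli string equal to $\sigma_{ab}$ on each cell where $S$ has exactly the two legs $a,b$, and to the identity elsewhere. Up to phases, $S\mapsto P_S$ turns symmetric differences into products.

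The expectation of $c_S$ vanishes unless $S$ contains both or neither leg of each dimer. Such an even $S$ is the sum modulo 2 of the paths from $o$ to its other free legs. Consequently, the substitution
$$c_p\mapsto\gamma_p\ \ (p\text{ physical}),\qquad ic_ac_b\mapsto1\ \ (ab\text{ a tree edge}),\qquad ic_oc_{o'}\mapsto\gamma_{o'}$$
sends $c_S$ to $P_S$ up to a phase. On the span of these monomials it is a $*$-homomorphism that preserves expectations. Hence
$$\det\tilde\Gamma_S=|\langle c_S\rangle_\Psi|^2=\langle P_S\rangle_\psi^2. \tag{4}$$
Every even Majorana monomial in the $\gamma_p$ arises in this way. Since the tree is connected, $P_S$ is the identity only if $S$ is empty or contains all legs.

Let $\mathfrak E(A)$ be spanned by the $c_S$ with $S$ even and contained in the cells of $A$. If $A$ is not the whole system, the substitution preserves $\tau$ on the monomials occurring in $R_{\mathfrak E(A)}$ and maps them to operators on $A$. Then $\Delta(\mathfrak E(A))\le\Delta(A)$. For the whole system, $\Delta(\mathfrak E(A))\le 2N\ln2$. In all cases,
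$$\Delta(\mathfrak E(A))\le2\Delta(A). \tag{5}$$

#### 3.1.3. Loops and self-avoiding paths

Partition the tree into connected *clusters* of bounded size. A leg is a *boundary leg* unless a tree edge joins it to another leg of its cluster. Let $\partial$ be the set of boundary legs and $\Pi$ the coordinate projection onto $\partial$. A *block* is either the set of legs of a cell or the set of boundary legs of a cluster. It occupies that cell or cluster.

A *loop of order $j$* consists of two distinct legs $a,b$ of a block, together with $j$ pairs of legs $\{p_l,q_l\}$. Each pair lies in one cell, and these $j$ cells are distinct and not occupied by the block. Let $\kappa$ be the joint cumulant of $c_ac_b,c_{p_1}c_{q_1},\dots,c_{p_j}c_{q_j}$. Define
$$\Lambda_j=\sum_{\text{loops of order }j}|\kappa|^2 .$$

**Lemma 1.** *Under condition (b), $\Lambda_j=o(N)$ for every $j$. The same holds if $\sum\Gamma_{pq}^4=o(N)$ and all clusters are single cells.*

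*Proof.* Put $n=j+1$. By Wick's theorem, $\kappa$ is a signed sum of products $J_{e_1}\cdots J_{e_n}$, one for each way of joining the $n$ pairs into a cycle. Omitting one factor leaves a path through all the pairs. The rows of $(|J_{ab}|^2)$ sum to one, and blocks have bounded size. Therefore:

$(*)$ The squared moduli of the shortened products, summed over all loops meeting a given cell, total at most $C$.

The arithmetic–geometric mean inequality gives
$$\prod_l|J_{e_l}|^{2-2/n}\le\frac1n\sum_{l}\prod_{l'\ne l}|J_{e_{l'}}|^2 .$$
By $(*)$, loops with $|\kappa|\le\theta$ thus contribute at most $C\theta^{2/n}N$ to $\Lambda_j$.

Suppose there are $m$ loops with $|\kappa|>\theta$. By $(*)$, each cell meets at most $C/\theta^2$ of them, so at least $\theta^2m/C$ can be chosen on disjoint sets of cells. In each chosen loop, some nonempty product of the bilinears has expectation of modulus at least $\theta/C$. After multiplication by dimers inside the cluster if necessary, this product is $c_S$ for a nonempty even set $S$ of bounded size. By (4), for large $N$,
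$$m\le C\theta^{-2}\nu(C,\theta/C)=o(N).$$
Letting $\theta\to0$ proves the first claim.

For the second claim, every cycle has a factor $J_e$ that is not a tree edge. The cycles with $|J_e|\le\theta$ contribute at most $C\theta^2N$ by $(*)$. There are only $o(N)$ non-tree entries with $|J_e|>\theta$, and by $(*)$ each contributes at most $C$. ∎

A *vertex matrix* is a matrix $B$ indexed by legs, with scalar or operator entries of norm at most one, such that:

- $B_{pq}=-B_{qp}$, and $B_{pq}=0$ unless $[p]=[q]$;
- entries belonging to different cells commute.

Thus $\|B\|\le3$. We write $B_V$ for its restriction to a set $V$ of cells. A path from $u$ to $v$ has weight
$$J_{up_1}B_{p_1q_1}J_{q_1p_2}\cdots B_{p_kq_k}J_{q_kv}. \tag{6}$$

For $u\in\partial$, let $G^{(k)}_{uv}$ be the sum of (6) over paths whose cells $[p_1],\dots,[p_k],[v]$ are distinct and outside the cluster of $u$. The other rows of $G^{(k)}$ are zero.

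For $a,b$ in one block, let $\mathcal L^{(j)}_{ab}[B]$ be the sum of (6) over paths from $a$ to $b$ through $j$ distinct cells not occupied by the block. This defines two block-diagonal matrices, one for cells and one for clusters. We use the same symbol for both.

Reversal of paths gives $\mathcal L^{(j)}_{aa}=0$. For $a\ne b$, summing over the orders and orientations of the pairs reproduces the connected Wick pairings, so
$$\mathcal L^{(j)}_{ab}[B]=\sum_{\text{loops based at }a,b}\pm\,\kappa\,B_{p_1q_1}\cdots B_{p_jq_j}. \tag{7}$$

**Lemma 2.** *The following statements hold, with averages taken over auxiliary random variables that do not depend on $B$.*

*(i) Each of $G^{(k)}$ and $\mathcal L^{(j)}$ is an average of products of boundedly many factors. Each factor is a restriction $B_V$ or a scalar matrix of norm at most $C$ that does not depend on $B$.*

*(ii) Put*
$$\mathcal E^{(0)}=\Pi J-G^{(0)},\qquad \mathcal E^{(k)}=G^{(k-1)}BJ-G^{(k)}\quad(k\ge1).$$
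*Then $\mathcal E^{(k)}$ is a sum of $k+1$ averages of matrices $X\mathcal L^{(j)}[B_V]$, with $j\le k$ and $\|X\|\le C$.*

*Proof.* Colour the cells independently and uniformly with $0,\dots,h$. Consider the event that a set $Q$ has colour $0$ and cells $x_1,\dots,x_h$ have colours $1,\dots,h$. Its probability is $(h+1)^{-h-|Q|}$ if the $x_l$ are distinct and outside $Q$, and zero otherwise. Hence $G^{(k)}$ is the average of
$$DJB_{V_1}J\cdots B_{V_k}J\chi,$$
where $V_l$ is the set of colour $l$, and $D,\chi$ are bounded diagonal matrices.

The same argument applies to $\mathcal L^{(j)}$. To force its endpoints into one block, multiply on both sides by a diagonal matrix of independent random signs, one sign per block, and average. This proves (i).

The terms of $\mathcal E^{(k)}$ are the paths whose endpoint $v$ returns to one cell $[p_l]$, $1\le l\le k$, or to the cluster of $u$. We label the last case by $l=0$. In that case $v$ is a boundary leg, since any other leg is coupled by $J$ only to its dimer partner.

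For each $l$, require colour $0$ on the cluster of $u$, colours $1,\dots,l$ on the first $l$ cells, and one further colour on the remaining $k-l$ cells. If $V$ is the set of that further colour, the result is an average of
$$DJB_{V_1}\cdots JB_{V_l}\,\mathcal L^{(k-l)}[B_V].$$
For $l=0$ this reads $D\mathcal L^{(k)}[B_V]$. This proves (ii). ∎

For a matrix $X$ with operator entries, put
$$\|X\|_\tau^2=\sum_{a,b}\tau(X_{ab}^*X_{ab}),\qquad \|X\|_\Psi^2=\sum_{a,b}\|X_{ab}\Psi\|^2 .$$
The next lemma compares these norms. Its last step is the quantum form of Marton's transport argument [20].

**Lemma 3.** *Let $B_{pq}=b_{[p]}c_pc_q$ for distinct legs of a cell, where $b_x\in[0,1]$ vanishes outside $A$. For $X=G^{(k)}$ or $X=\mathcal L^{(j)}$,*
$$\big|\|X\|_\Psi^2-\|X\|_\tau^2\big|\le C\sqrt{N\Delta(A)} .$$

*Proof.* Let $\operatorname{Tr}$ denote the trace over leg indices, and put $F=\operatorname{Tr}X^*X\in\mathfrak E(A)$. Let $F_x$ be obtained from $F$ by setting $b_x=0$. We claim that $\|F-F_x\|\le C$.

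The matrix $B$ is Hermitian. By lemma 2(i) and telescoping, it suffices to bound $\operatorname{Tr}(UB_{\{x\}}U')$, where $U,U'$ are products of the kind described in that lemma. Expand this trace, and move the operator entries of $U$ to the right end. Each term changes by a product of boundedly many signs $1-2\delta_{ab}$, where $a,b$ are summation indices.

Write each $\delta_{ab}$ as $\mathbb E[\epsilon_a\epsilon_b]$, using a fresh family of independent signs. The trace becomes a signed average, of bounded total mass, of expressions $\operatorname{Tr}(B_{\{x\}}U'U)$ with diagonal sign matrices inserted. The matrix $B_{\{x\}}$ has at most twelve nonzero entries, so each expression has norm at most $C$. This proves the claim.

List the cells of $A$ as $x_1,x_2,\dots$, and let $R_l$ be the density on $\mathfrak E(\{x_1,\dots,x_l\})$, with $R_0=1$. Every monomial of $R_l-R_{l-1}$ involves $x_l$, and no monomial of $F_{x_l}$ does. Therefore
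$$\langle F\rangle-\tau(F)=\sum_l\tau\big((R_l-R_{l-1})(F-F_{x_l})\big).$$
Now apply (1), the Cauchy–Schwarz inequality and (5). ∎

### 3.2. Average entropy above one third

For fixed $N$ we have $\mathbb E_f[\Delta]\ge f^NN\ln2$. If proposition 1 fails, there is therefore a sequence with $N\to\infty$ and
$$\mathbb E_f[\Delta]=o(N) \tag{8}$$
for some $f>1/3$. We derive a contradiction.

Fix $g\in(1/3,f)$ and choose constants in the order
$$\lambda=\frac1{3g}<1,\qquad K=3+\sum_{k\ge0}\sqrt{32(k+1)\lambda^k},\qquad \ell=\lceil K^4\rceil,$$
$$\pi_0=\Big(\frac{f-g}2\Big)^{3\ell},\qquad \varepsilon=\frac{\pi_0}{8K^4}.$$
Finally, choose an integer $T$ with $16\lambda^T\le\varepsilon$.

Let $A\subset A'$ be random sets of cells with densities $g$ and $f$, coupled independently at each cell. Let $\Sigma$ be an independent random set of density $\varepsilon$. In this subsection, $\mathbb E$ averages over all three.

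Root the tree at $[o]$ and repeatedly cut off a minimal descendant subtree with at least $\ell$ cells. Together with the remainder, this gives at most $N/\ell+1$ clusters, each with at most $3\ell$ cells. A cluster $Q$ has $2|Q|+2$ boundary legs, so $2N\le|\partial|\le4N$.

#### 3.2.1. Construction of an estimator

Take
$$B_{pq}=\lambda\,\mathbf 1_{[p]\in A}\,c_pc_q$$
for distinct legs of a cell. Let $d$ and $s$ be the diagonal matrices with entries $\mathbf 1_{[v]\in A}/g$ and $\mathbf 1_{[v]\in\Sigma}/\varepsilon$. Both have mean one. Since a leg has three partners in its cell,
$$B\Omega=d\,\Omega. \tag{9}$$

Assumption (8) implies (b). By (7) and lemma 1, $\|\mathcal L^{(j)}[B_V]\|_\tau^2\le C\Lambda_j=o(N)$, uniformly in $A$ and $V$. Lemma 3 and (8) then give $\mathbb E\|\mathcal L^{(j)}[B_V]\|_\Psi^2=o(N)$, uniformly in $V$. The entry $\mathcal L_{ab}$ commutes with $c_b$, so $\|\mathcal L\Omega\|\le C\|\mathcal L\|_\Psi$. Lemma 2(ii) now gives
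$$\mathbb E\|\mathcal E^{(k)}\|_\tau^2=o(N),\qquad \mathbb E\|\mathcal E^{(k)}\Omega\|^2=o(N). \tag{10}$$

We first bound the size of $G^{(k)}$. Since $J$ is unitary,
$$\|G^{(k-1)}BJ\|_\tau^2=\sum_{u,p,p'}\tau\Big(G^{(k-1)}_{up}\,(B^2)_{pp'}\,G^{(k-1)*}_{up'}\Big).$$
Only $[p]=[p']$ contributes, and the two entries of $G^{(k-1)}$ do not involve this cell. For $p\ne p'$, the entry $(B^2)_{pp'}$ is a multiple of $c_pc_{p'}$, so the trace vanishes. For $p=p'$, it equals $3\lambda^2\mathbf 1_{[p]\in A}$, which has mean $\lambda$ and is independent of the other factors. Starting from $\|G^{(0)}\|_\tau^2\le4N$ and using (10) and lemma 3, we obtain
$$\mathbb E\|G^{(k)}\|_\Psi^2\le4\lambda^kN+o(N). \tag{11}$$

Next, put $Y=G^{(T)}s\Omega$. Equations (3), (9) and (10) give $G^{(k)}\Omega=G^{(k-1)}d\Omega$ up to a negligible error. Iterating,
$$Y=\Pi\Omega+\sum_{k=0}^{T-1}G^{(k)}(d-1)\Omega+G^{(T)}(s-1)\Omega+\text{error}, \tag{12}$$
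where the error has mean square $o(N)$. The terms containing $d-1$ or $s-1$ have mean zero, because $G^{(k)}_{uv}$ does not depend on the status of $[v]$.

To bound these terms, write
$$G^{(k)}(d-1)\Omega=\sum_x(d_x-1)W_x,\qquad W_x=\Big(\sum_{[v]=x}G^{(k)}_{uv}c_v\Psi\Big)_u .$$
The vector $W_x$ is a polynomial of degree at most $k$ in the indicators $\mathbf 1_{y\in A}$, $y\ne x$. Expand in the orthonormal basis of products of normalized, centred indicators. A basis element in $(d_x-1)W_x$ is indexed by a set of at most $k+1$ cells that contains $x$. Each basis element therefore occurs for at most $k+1$ values of $x$.

We also have $\mathbb E(d_x-1)^2\le2$ and $\sum_x\|W_x\|^2\le4\|G^{(k)}\|_\Psi^2$. The Cauchy–Schwarz inequality and (11) yield
$$\mathbb E\|G^{(k)}(d-1)\Omega\|^2\le32(k+1)\lambda^kN+o(N).$$
By independence of $\Sigma$,
$$\mathbb E\|G^{(T)}(s-1)\Omega\|^2\le16\varepsilon^{-1}\lambda^TN+o(N)\le N+o(N).$$
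Inserting these bounds into (12), we arrive at
$$\mathbb E\langle\Omega,Y\rangle=|\partial|+o(N),\qquad \mathbb E\|Y\|^2\le K^2N+o(N). \tag{13}$$
The essential point is that $K$ does not depend on $\ell$ or $\varepsilon$.

#### 3.2.2. From the estimator to the deficit

Let $\mathfrak A_0$ be generated by $\mathfrak E(A)$ and the Majorana operators of the cells in $\Sigma$. For $u\in\partial$, define
$$\eta_u=\sum_vG^{(T)}_{uv}s_vc_v\in\mathfrak A_0 .$$
This operator is anti-Hermitian and anticommutes with $c_u$. Thus $H_u=c_u\eta_u$ is Hermitian and $H_u^2=-\eta_u^2\in\mathfrak A_0$. By (13),
$$\sum_u\mathbb E\langle H_u\rangle\ge2N-o(N),\qquad \sum_u\mathbb E\langle H_u^2\rangle\le K^2N+o(N).$$

Let $\phi$ truncate a real number to $[-K^2/4,K^2/4]$, so that $|t-\phi(t)|\le t^2/K^2$. Since $\phi$ is odd,
$$4K^{-2}\phi(H_u)=c_uX_u,\qquad X_u\in\mathfrak A_0,\quad\|X_u\|\le1 .$$
The numbers $y_u=\langle c_uX_u\rangle$ satisfy $\sum_u\mathbb E y_u\ge4N/K^2-o(N)$. As $|\partial|\le4N$, this gives $\sum_u\mathbb E y_u^2\ge4N/K^4-o(N)$.

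For a cluster $Q$, put
$$g_Q=\tfrac12\sum_{u\in\partial,\ [u]\in Q}y_u^2-\ln2 .$$
Our choice of $\ell$ ensures that
$$\sum_Q\mathbb E\max(g_Q,0)\ge N/K^4-o(N). \tag{14}$$

Call $Q$ *active* if $Q\subset A'$ and $Q$ is disjoint from $A\cup\Sigma$. This event has probability at least $\pi_0$. It is independent of $g_Q$, because the paths defining $\eta_u$ avoid $Q$.

Select the active clusters with $g_Q>0$, and enlarge $\mathfrak A_0$ in two steps.

1. Adjoin the $|Q|-1$ internal tree dimers of each selected cluster. Each is a new stabilizer of $\Psi$ commuting with the current algebra, so it raises the deficit by exactly $\ln2$.
2. Adjoin the boundary operators $c_u$ of the selected clusters one at a time. By (2), each raises the deficit by at least $y_u^2/2$.

The resulting algebra is contained in the one generated by $\mathfrak E(A')$, the $4|\Sigma|$ Majorana operators of $\Sigma$, and one Majorana operator from each cell of each selected cluster. The upper bound in (2) and inequality (5) therefore give
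$$\sum_{Q\text{ selected}}g_Q\le2\Delta(A')+4|\Sigma|\ln2 .$$
Taking expectations and using (14),
$$2\,\mathbb E_f[\Delta]\ge\Big(\frac{\pi_0}{K^4}-4\varepsilon\Big)N-o(N)=\frac{\pi_0}{2K^4}N-o(N).$$
This contradicts (8) and proves proposition 1.

### 3.3. Average entropy up to one third

We have shown that (a) implies (b), and (c) clearly implies (a). By lemma 1, it remains to deduce (c) from $\Lambda_j=o(N)$ for all $j$, with single cells as clusters.

Let $|P|$ be the number of qubits on which $P$ acts. Monotonicity of Rényi entropies and Jensen's inequality give
$$\mathbb E_f[\Delta]\le\ln\mathbb E_f\big[2^{|A|}\operatorname{tr}\rho_A^2\big]=\ln\sum_Pf^{|P|}\langle P\rangle^2 .$$
For $f\le1/3$, equation (4) bounds the last sum by $Z(1)$, where
$$Z(z)=\sum_{S\text{ even}}3^{-|P_S|}\det\tilde\Gamma_S\;z^{|S|}.$$
We must show that $\ln Z(1)=o(N)$.

#### 3.3.1. Location of zeros

**Lemma 4.** *For every tree encoding and every pure Gaussian state, $Z(z)\ne0$ for $|z|<1$.*

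*Proof.* Assign a variable $x_a$ to each leg. The polynomial $\sum_{S\text{ even}}3^{-|P_S|}x^S$ is a product over cells of
$$1+\tfrac13\sum_{a<b}x_ax_b+x_0x_1x_2x_3 .$$
When all four variables equal $z$, this factor is $(1+z^2)^2$. By (A.2), it has no zero in the open unit polydisc.

The polynomial $\sum_S\det\tilde\Gamma_S\,x^S=\det(1+\operatorname{diag}(x)\tilde\Gamma)$ has no zero there either, since $\|\tilde\Gamma\|=1$. Apply (A.3) to these two polynomials and set all variables equal to $z$. ∎

#### 3.3.2. Estimate near the origin

Let $M$ be the scalar vertex matrix whose six independent entries in each cell are independent uniform phases. The Pfaffians $\operatorname{Pf}M_S$ of distinct even sets are orthogonal in mean square, and each has mean square at least one. They vanish when $S$ is not even. By (A.1), for $0<z\le1/6$,
$$1\le Z(z)\le\mathbb E\,e^{\Phi},\qquad \Phi=\ln|\det(1+z\tilde\Gamma M)| .$$
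Invariance under $M\mapsto e^{i\theta}M$ gives $\mathbb E\Phi=0$.

Write each phase as $\exp(2\pi iF(\xi))$, where $\xi$ is standard Gaussian and $F$ is its distribution function. This map has bounded first and second derivatives. The matrix $\mathcal G=(1+z\tilde\Gamma M)^{-1}\tilde\Gamma$ has norm at most two, and
$$d\Phi=z\operatorname{Re}\operatorname{Tr}(\mathcal G\,dM),\qquad d^2\Phi=z\operatorname{Re}\operatorname{Tr}(\mathcal G\,d^2M)-z^2\operatorname{Re}\operatorname{Tr}(\mathcal G\,dM)^2 .$$
The Hessian of $\Phi$ in the Gaussian variables thus has norm at most $Cz$. For $z$ below an absolute constant it has norm at most $1/2$, and then
$$\Phi(\xi')\le\Phi(\xi)+|\nabla\Phi(\xi)|^2+\tfrac12|\xi'-\xi|^2 .$$

Let $\xi'$ have density proportional to $e^\Phi$ with respect to the Gaussian law, and let $D$ be its relative entropy. Then $\ln\mathbb E e^\Phi=\mathbb E\Phi(\xi')-D$. Coupling $\xi$ and $\xi'$ as in (A.4), we find
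$$\ln Z(z)\le\mathbb E|\nabla\Phi|^2\le C\,\mathbb E\sum_{[a]=[b]}|\mathcal G_{ab}|^2. \tag{15}$$

Apply lemma 2 with $B=M$. By (7) and orthogonality,
$$\mathbb E\|\mathcal L^{(j)}[M_V]\|_{\rm HS}^2\le C\Lambda_j=o(N).$$
Here $\Pi=1$, so
$$(JM)^kJ-G^{(k)}=\sum_{j\le k}\mathcal E^{(j)}(MJ)^{k-j}$$
has mean square Hilbert–Schmidt norm $o(N)$. The cell-diagonal entries of $G^{(k)}$ vanish by definition. Hence the cell-diagonal part of each term of
$$\mathcal G=\sum_{k\ge0}(-z)^k(\tilde\Gamma M)^k\tilde\Gamma$$
has mean square norm $o(N)$. The series converges geometrically in operator norm, so (15) gives $\ln Z(z)=o(N)$ for all small $z>0$.

The polynomial $Z$ has degree at most $4N$ and satisfies $Z(0)=1$. By lemma 4, the functions $N^{-1}\ln Z$ are analytic in the unit disc and bounded by $-4\ln(1-|z|)$. Vitali's theorem extends their convergence to zero to the whole disc. Finally, the coefficients of $Z$ are nonnegative, so $Z(1)\le z^{-4N}Z(z)$ for $0<z<1$. Letting $N\to\infty$ and then $z\to1$ proves proposition 2.

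*Proof of corollary 1.* By propositions 1 and 2 and Markov's inequality, it suffices to check that $\mathbb E\sum\Gamma_{pq}^4=o(N)$.

1. In the first ensemble, the off-diagonal part of a row of $\Gamma$ is uniform on a sphere. Thus $\mathbb E\Gamma_{pq}^4=O(N^{-2})$.
2. In the second, the entries of $\Gamma$ are, up to signs, real and imaginary parts of the entries of $2\Xi-1$, where $\Xi$ is a Haar projection of rank $r=N/2+o(N)$. Here $\mathbb E|\Xi_{ij}-\delta_{ij}r/N|^4=O(N^{-2})$.
3. In the third, $\Gamma_{pq}$ is a sum of $N$ terms of size $O(1/N)$ with independent signs. Again $\mathbb E\Gamma_{pq}^4=O(N^{-2})$. ∎

### 3.4. Asymptotic capacity

We now prove proposition 3. Here $\mathbb E$ averages over both $\psi$ and $A$, and the physical Majorana operators are numbered in Jordan–Wigner order.

For $U=\{p_1<\dots<p_{2k}\}$, put $\gamma_U=\prod_l i\gamma_{p_{2l-1}}\gamma_{p_{2l}}$. Call the pairs $(p_{2l-1},p_{2l})$ the *links* of $U$. A link acts on the interval of qubits between its ends. The expected number of links acting inside $A$ is $\mu N+O(1)$, where
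$$\mu=f+\frac{4f^2}{1-f},\qquad 1-\mu=\frac{(1+f)(1-3f)}{1-f}>0 .$$
We expand
$$R=2^{|A|}\rho_A\otimes1=\sum_kR_k,\qquad R_k=\sum_{|U|=2k,\ \operatorname{supp}\gamma_U\subset A}\operatorname{Pf}(\Gamma_U)\,\gamma_U .$$

#### 3.4.1. Moment calculations

We first claim that, for fixed $k_1,\dots,k_h$,
$$\mathbb E\,\tau(R_{k_1}\cdots R_{k_h})\longrightarrow[z_1^{k_1}\cdots z_h^{k_h}]\prod_{i<j}(1-\mu z_iz_j)^{-1/2}. \tag{16}$$

Any fixed collection of entries $\sqrt{2N}\,\Gamma_{pq}$, $p<q$, converges to independent standard Gaussians. This follows from $\Gamma=O^T\Gamma_0O$, with $O$ Haar orthogonal, by generating finitely many columns of $O$ from Gaussian vectors. All moments of these entries are bounded uniformly in $N$, because rows of $\Gamma$ are uniform on spheres.

A term of the trace involves sets $U_1,\dots,U_h$ with $n=\sum k_i$ links in total. Its coefficient has expected modulus $O(N^{-n/2})$. The probability that all its supports lie in $A$ is at most $\prod_if^{|\gamma_{U_i}|/h}$, which is summable over the lengths of the links. We may therefore fix these lengths.

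The trace vanishes unless every index occurs an even number of times. Group the links into components through shared indices. Every component contains at least two links, and $m$ components can be placed in $O(N^m)$ ways. Only $m=n/2$ survives. In that case each component consists of one link shared by two of the sets, and overlaps between the intervals of different components are negligible.

Suppose $U_i$ and $U_j$ share $n_{ij}$ links. In the Gaussian limit, the only surviving Pfaffian terms pair these $2n_{ij}$ indices among themselves, in the same way in both Pfaffians. The total contribution is
$$\prod_{i<j}\frac{(\mu N)^{n_{ij}}}{n_{ij}!}\,\frac{(2n_{ij}-1)!!}{(2N)^{n_{ij}}}.$$
Summing over the $n_{ij}$ proves (16). The same count shows that a product of two traces factorizes in the limit. The convergence in (16) thus also holds in probability, without the expectation.

To control large $k$, we compute the full second moment. Permutation invariance and $\det(1+z\Gamma)=(1+z^2)^N$ give, as in [16],
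$$\mathbb E\det\Gamma_U=\frac{\binom Nk}{\binom{2N}{2k}}=\frac{\int\sin^{2k}\theta\,\cos^{2N-2k}\theta\,d\theta}{\int\cos^{2N}\theta\,d\theta},$$
with integrals over $[-\pi/2,\pi/2]$. Sum over $U$ one qubit at a time, recording the parity of the number of indices already chosen. This gives
$$\mathbb E\tau(R^2)=\frac{\int(\mathsf T(\theta)^N)_{00}\,d\theta}{\int\cos^{2N}\theta\,d\theta},\qquad \mathsf T(\theta)=\begin{pmatrix}\cos^2\theta+f\sin^2\theta&f\sin2\theta\\ f\sin2\theta&f\cos^2\theta+\sin^2\theta\end{pmatrix}.$$
The eigenvalues of $\mathsf T$ are
$$\frac{1+f}2\pm\sqrt{\frac{(1-f)^2}4\cos^22\theta+f^2\sin^22\theta}.$$
For $f<1/3$, the larger one reaches one only at $\theta=0,\pm\pi/2$. At distance $t$ from these points it equals $1-(1-\mu)t^2+O(t^4)$. Its eigenvector is $(1,0)$ at $\theta=0$ and $(0,1)$ at $\theta=\pm\pi/2$. Laplace's method gives
$$\mathbb E\tau(R^2)\longrightarrow(1-\mu)^{-1/2}.$$
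By (16), this is also the sum of the limits of $\mathbb E\tau(R_k^2)$. The $R_k$ are orthogonal, so
$$\lim_{m\to\infty}\limsup_{N\to\infty}\mathbb E\,\tau\Big[\Big(\sum_{k>m}R_k\Big)^2\Big]=0. \tag{17}$$

#### 3.4.2. Limiting spectrum

Let $\xi_j$ be independent standard Gaussians, put $v_j=\mu^j/(2j)$, and define $r_k$ by
$$\sum_kr_kz^k=\exp\sum_{j\ge1}\Big(\sqrt{v_j}\,\xi_jz^j-\tfrac12v_jz^{2j}\Big).$$
The mixed moments of the $r_k$ are the right side of (16). Moreover,
$$\sum_kr_k=e^{\sigma\xi-\sigma^2/2},\qquad \sigma^2=-\tfrac12\ln(1-\mu),$$
where $\xi$ is standard Gaussian and the sum converges in $L^2$.

Fix $m$. We show that the spectral law of $\sum_{k\le m}R_k$ converges in probability to the law of $\sum_{k\le m}r_k$. By passing to subsequences, we may assume that all mixed traces converge almost surely.

The relation between $(r_1,\dots,r_m)$ and $(\xi_1,\dots,\xi_m)$ is triangular and has a polynomial inverse. Evaluating symmetrized versions of the inverse polynomials on the $R_k$ gives Hermitian matrices $\Xi_1,\dots,\Xi_m$. Their mixed moments converge to those of the $\xi_j$.

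Let $\phi_b$ denote truncation to $[-b,b]$. Polynomials are dense in every Gaussian $L^p$ space with $p<\infty$. By Hölder's inequality for $\tau$, convergence of mixed moments therefore extends to words that also contain the $\phi_b(\Xi_j)$.

Write $\sum_{k\le m}r_k=q(\xi_1,\dots,\xi_m)$ with $q$ a polynomial. The symmetrized matrices $q(\phi_b(\Xi_1),\dots,\phi_b(\Xi_m))$ are uniformly bounded, so their spectral laws converge. Their limiting $L^2(\tau)$ distance from $\sum_{k\le m}R_k$ tends to zero as $b\to\infty$. The claim follows from (A.5).

By (17) and (A.5), the spectral law of $R$ now converges in probability to that of $e^{\sigma\xi-\sigma^2/2}$. Since $\mathbb E\tau(R^2)$ is bounded, we may integrate $x\ln x$ and $x\ln^2x$ against these laws. We obtain
$$\Delta=\tau(R\ln R)\longrightarrow\sigma^2/2,\qquad \mathcal C=\tau(R\ln^2R)-\Delta^2\longrightarrow\sigma^2 .$$
Both quantities lie between $0$ and $C(1+\tau(R^2)^{3/4})$, so they also converge in mean. This proves proposition 3.

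## 4. Conclusion

On random sets of qubits, a sequence of pure fermionic Gaussian states loses maximal entropy density either immediately or exactly at the fraction $1/3$. This holds in every ternary-tree encoding, and few-qubit correlations decide which case occurs. An extensive entropy deficit beyond $1/3$ is thus a property of all such states. An extensive capacity depends on the cut, as proposition 3 shows. We have not determined the value of the deficit above $1/3$, nor whether the capacity of Haar-random Gaussian states is extensive there.

## Appendix. List of standard results

**(A.1) Pfaffian expansion.** For antisymmetric complex matrices $\Gamma$ and $M$ of the same size,
$$\det(1+\Gamma M)=\Big(\sum_{|S|\text{ even}}(-1)^{|S|/2}\operatorname{Pf}\Gamma_S\operatorname{Pf}M_S\Big)^2 .$$
This follows from the formula for the Pfaffian of a sum [21].

**(A.2) Grace–Walsh–Szegő theorem** [22]. If $p$ is symmetric and affine in each variable, and $|x_1|,\dots,|x_n|<1$, then $p(x_1,\dots,x_n)=p(z,\dots,z)$ for some $|z|<1$.

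**(A.3) Asano contraction** [14, 22]. If the multi-affine polynomials $\sum_Sa_Sx^S$ and $\sum_Sb_Sx^S$ have no zero in the open unit polydisc, neither does $\sum_Sa_Sb_Sx^S$.

**(A.4) Talagrand's inequality** [23]. If the law of $\xi'$ has relative entropy $D$ with respect to a standard Gaussian vector $\xi$, there is a coupling with $\mathbb E|\xi'-\xi|^2\le2D$.

**(A.5) Hoffman–Wielandt inequality.** The quadratic Wasserstein distance between the spectral laws of Hermitian matrices $X$ and $Y$ is at most $\tau((X-Y)^2)^{1/2}$.

## References

[1] Page D N 1993 Average entropy of a subsystem *Phys. Rev. Lett.* **71** 1291

[2] Łydżba P, Rigol M and Vidmar L 2021 Entanglement in many-body eigenstates of quantum-chaotic quadratic Hamiltonians *Phys. Rev. B* **103** 104206

[3] Bianchi E, Hackl L and Kieburg M 2021 The Page curve for fermionic Gaussian states *Phys. Rev. B* **103** L241118

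[4] Bhattacharjee B, Nandy P and Pathak T 2021 Eigenstate capacity and Page curve in fermionic Gaussian states *Phys. Rev. B* **104** 214306

[5] Huang Y and Wei L 2023 Entanglement capacity of fermionic Gaussian states (arXiv preprint, February 2023)

[6] Iglói F and Peschel I 2010 On reduced density matrices for disjoint subsystems *Europhys. Lett.* **89** 40001

[7] Fagotti M and Calabrese P 2010 Entanglement entropy of two disjoint blocks in XY chains *J. Stat. Mech.* P04016

[8] Projansky A M, Heath J T and Whitfield J D 2023 Entanglement spectrum of matchgate circuits with universal and non-universal resources (arXiv:2312.08447)

[9] Kitaev A 2006 Anyons in an exactly solved model and beyond *Ann. Phys.* **321** 2

[10] Kesten H and Stigum B P 1966 Additional limit theorems for indecomposable multidimensional Galton–Watson processes *Ann. Math. Stat.* **37** 1463

[11] Massoulié L 2014 Community detection thresholds and the weak Ramanujan property *Proc. 46th ACM STOC* 694

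[12] Hopkins S B and Steurer D 2017 Efficient Bayesian estimation from few samples: community detection and related problems *Proc. 58th IEEE FOCS* 379

[13] Alon N, Yuster R and Zwick U 1995 Color-coding *J. ACM* **42** 844

[14] Asano T 1970 Theorems on the partition functions of the Heisenberg ferromagnets *J. Phys. Soc. Japan* **29** 350

[15] Aizenman M, Lebowitz J L and Ruelle D 1987 Some rigorous results on the Sherrington–Kirkpatrick spin glass model *Commun. Math. Phys.* **112** 3

[16] Turkeshi X, Sierant P and Tarabunga P S 2026 Pauli spectrum and nonstabilizerness of random fermionic Gaussian states (arXiv:2609.15739)

[17] Lami G 2026 Fermionic Porter–Thomas statistics and their emergence in random matchgate circuits (arXiv:2611.05479)

[18] Jiang Z, Kalev A, Mruczkiewicz W and Neven H 2020 Optimal fermion-to-qubit mapping via ternary trees with applications to reduced quantum states learning *Quantum* **4** 276

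[19] Miller A, Zimborás Z, Knecht S, Maniscalco S and García-Pérez G 2023 Bonsai algorithm: grow your own fermion-to-qubit mappings *PRX Quantum* **4** 030314

[20] De Palma G, Marvian M, Trevisan D and Lloyd S 2021 The quantum Wasserstein distance of order 1 *IEEE Trans. Inf. Theory* **67** 6627

[21] Stembridge J R 1990 Nonintersecting paths, Pfaffians, and plane partitions *Adv. Math.* **83** 96

[22] Borcea J and Brändén P 2009 The Lee–Yang and Pólya–Schur programs II *Commun. Pure Appl. Math.* **62** 1595

[23] Talagrand M 1996 Transportation cost for Gaussian and other product measures *Geom. Funct. Anal.* **6** 587
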